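# From Queries to Running Time: The Complexity of Extracting Trees from Counterfactuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction APIs that return counterfactual explanations expose their models to functionally equivalent extraction. For decision trees, the published attack with this guarantee can take time exponential in the number $L$ of leaves. We ask how fast any attack can be. We give an attack that runs in time $L^{O(\log L)}$, and our main theorem is an almost matching lower bound. If some attack runs in time $L^{O((\log L)^\alpha)}$ with $\alpha<1$, then 3-SAT with $\nu$ clauses can be solved in time $2^{\tilde O(\nu^{(1+\alpha)/2})}$. This holds even for randomized attacks that receive globally optimal counterfactuals, choose the region and distance weights of every query, and output a surrogate of any form. Thus, unless 3-SAT has $2^{\nu^{1-\varepsilon}}$-time algorithms, the time needed for exact extraction and the best competitive ratio of a computationally efficient attack are both $L^{(\log L)^{1-o(1)}}$. The hardness requires reused thresholds: trees whose nodes have distinct split levels can be extracted in polynomial time with $O(L^3)$ queries.

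## 1 Introduction

Machine Learning as a Service (MLaaS) lets an organization sell predictions while keeping its model private. Users affected by these predictions increasingly expect an explanation, and a common choice is a counterfactual: a nearby input that would have received another label. Each such answer locates a piece of the decision boundary, which helps an adversary copy the model (Aïvodji et al., 2020; Wang et al., 2022).

Khouna, Ferry and Vidal (2025) showed that the copy can be exact. Their Tree Reconstruction Attack (TRA) asks for counterfactuals inside boxes of its choice, and recovers any tree or tree ensemble on the whole input space. They also introduced competitive analysis to this setting. By their analysis, TRA may use $2^L-1$ queries on a tree with $L$ leaves, for which an omniscient attacker needs only $L$, and other divide-and-conquer attacks do no better. They left open what different strategies can achieve.

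For a provider, the question is whether *any* feasible computation can turn counterfactuals into a guaranteed copy. A bound for one family of algorithms does not answer it, nor does a count of queries that treats computation as free. We answer it through the following contributions:

- We give an attack that extracts every $L$-leaf tree in time $L^{O(\log L)}$. On arbitrary axis-parallel models, including ensembles, its cost is quasi-polynomial in the offline optimum, the dimension and the number of split levels.
- As our main result, we prove that the exponent $\log L$ cannot be lowered to $(\log L)^\alpha$ for any $\alpha<1$, unless 3-SAT can be solved in time $2^{\nu^{1-\varepsilon}}$. No restriction is placed on the attack's strategy.
- We extend this lower bound to certifying 1% of the input space, and to converting a forest into an equivalent tree.
- We give a polynomial-time attack for trees that never reuse a split level. This class includes the worst-case examples given for TRA.

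All results are theoretical, and their proofs appear in Appendix A.

## 2 Competitive Analysis, Certificates and Running Time

**Extraction produces a certificate.** Changing the label of one point of $\{0,1\}^m$ adds at most $m$ leaves to a tree. An exact attack must therefore rule out such a change almost everywhere, even after it has guessed the model correctly. An omniscient attacker does this with one query per leaf. An online attacker must find comparably large regions of constant label by itself. We show that this is hard even when it has a formula for the model.

**Complexity assumption.** Since a quasi-polynomial attack exists, the problem is unlikely to be NP-hard. We therefore state our lower bound as an unconditional reduction from 3-SAT with an explicit running time. We interpret it through the *Satisfiability Hypothesis* of Stearns and Hunt (1990):

> **SH.** For every $\varepsilon>0$, 3-SAT on $\nu$ clauses cannot be solved in time $2^{O(\nu^{1-\varepsilon})}$.

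For randomized attacks, SH is understood to cover randomized algorithms. We do not assume the stronger Exponential Time Hypothesis (ETH), of which Lin and Zheng (2026) report an announced refutation. A running time of $2^{o(\nu)}$, or even $2^{\nu/\log^{100}\nu}$, is compatible with SH. We also exclude deterministic polynomial-time attacks under a separate assumption, $\mathrm{FPT}\ne\mathrm{W}[2]$.

## 3 Method

### 3.1 Problem Statement

The input space is $\mathcal X=\prod_{i=1}^m\{1,\dots,D_i\}$, which covers binary, ordinal and finite-precision numerical features. We write binary features as $\{0,1\}$. Our upper bounds on time omit a factor polynomial in the bit length of a point. A model is a function $f:\mathcal X\to\mathcal Y$ with $|\mathcal Y|\ge2$, and a *box* is a product of intervals.

A *split level* $(i,\tau)$ separates $x_i\le\tau$ from $x_i>\tau$. It *cuts* a box that has points on both sides. It is *essential* if it separates two adjacent grid points with different labels. We write $n$ for the number of essential levels. Every tree for $f$ uses all of them, so $n\le L-1$.

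**Definition 3.1.** A query consists of a box $\mathcal E$ and a point $x\in\mathcal E$. The oracle returns $f(x)$ together with a point $x'\in\mathcal E$ such that $f(x')\ne f(x)$, or *none* if there is no such point.

- The answer is *locally optimal* if moving any one coordinate of $x'$ one step towards $x$ restores the label $f(x)$.
- On binary features, a query may also specify positive rational weights $w$. The answer is *globally optimal* if it minimizes $d_w(x,x')=\sum_{i:x_i\ne x_i'}w_i$.

Our attacks need only local optimality. Under it, every counterfactual reveals two adjacent points of $\mathcal E$ with different labels, and hence an essential level that cuts $\mathcal E$. Our lower bounds grant the attacker global optimality.

**Definition 3.2.** An attack *extracts* $f$ if it outputs a description, in any form, of a function equal to $f$ on all of $\mathcal X$. It must succeed with probability at least $2/3$, whichever valid answers the oracle selects.

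**Definition 3.3.** Let $Q^f_{opt}$ be the smallest number of queries, with locally optimal answers, that are consistent with no model other than $f$. An attack's *competitive ratio* on $f$ is its number of queries divided by $Q^f_{opt}$. The attack is *efficient* if its running time is polynomial in its number of queries and the bit length of a point.

TRA is efficient in this sense. For a tree with $L$ leaves, $Q^f_{opt}\le L$.

### 3.2 Peeling Attack Algorithm

Our first attack adapts the recursion that Ehrenfeucht and Haussler (1989) use to fit a tree to a sample. A leaf has *rank* $0$. A node whose children have ranks $r_1\le r_2$ has rank $\max(r_1+1,r_2)$. The rank of $f$ is the least rank of a tree computing it. A tree of rank $\rho$ has at least $2^\rho$ leaves.

**Algorithm Overview.** TRA commits to each split as soon as it sees it. Algorithm 1 commits to a split only after reconstructing one side with a smaller rank budget. It maintains a set $S$ of discovered levels. An *$S$-box* is a box whose faces lie at levels of $S$ or on the boundary of $\mathcal X$, and an *$S$-cell* is a minimal $S$-box.

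**Algorithm 1: Peeling Attack**

```
S ← ∅;  r ← 0
while PEEL(X, r) fails:  r ← r + 1
return the tree found

TEST(E):
    query (E, top corner of E)
    if the answer is none: return true
    let x' be the counterfactual; query (S-cell of x', x')
    if the answer is none: return false
    add the revealed level to S; restart PEEL(X, r) with the top-level r

PEEL(E, r):
    if TEST(E): return a leaf with the label of E
    if r = 0: fail
    for each level of S that cuts E, and each of its sides E' ⊂ E:
        if PEEL(E', r − 1) succeeds:
            if PEEL(E \ E', r) succeeds: return the two trees, joined
            else: fail
    fail
```

**Proposition 3.4.** *Algorithm 1 is efficient. It extracts every model of rank $\rho$ with at most $4(n+1)^{2\rho+1}$ queries.*

**Corollary 3.5.** *Algorithm 1 extracts every $L$-leaf tree in time $L^{O(\log L)}$. It extracts every model $f$ in time $(n+1)^{O(\log^2(2mQ^f_{opt}))}$.*

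**Distinct Split Levels.** When each level occurs at a single node, all the boundary pieces found at that level must lie in that node's region. This information replaces the search in Algorithm 1.

**Proposition 3.6.** *There is a deterministic polynomial-time attack that extracts every tree whose nodes have pairwise distinct split levels, using $O((n+1)^3)$ queries.*

## 4 Lower Bounds

### 4.1 Setup

In this section, an attack *has time $T$* if, given $L$, it extracts within $T(L)$ steps every two-class tree that has at most $L$ leaves and at most $L$ binary features. It receives globally optimal counterfactuals.

**Target models.** Let $G_1,\dots,G_R$ be sets with union $[M]$, where $M\ge2$. Let $\mathrm{opt}$ be the least number of them that cover $[M]$. We use $m=R(R-1)+RM$ binary features:

- a feature $u_{ab}$ for each ordered pair of distinct $a,b\in[R]$;
- a feature $y_{ae}$ for each $a\in[R]$ and $e\in[M]$.

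Each element $e$ defines a box $A_e$ through the conditions

$$
\begin{aligned}
&y_{ae}=1\ \text{ and }\ y_{ae'}=0\text{ for all }e'\ne e &&\text{whenever } e\in G_a,\\
&u_{ab}=1\ \text{ and }\ u_{ba}=0 &&\text{whenever } e\in G_a\setminus G_b.
\end{aligned}
$$

The target $f$ is the indicator of $\bigcup_eA_e$. Its optimal counterfactuals are easy to compute without knowing a small cover.

The feature $u_{ab}$ can be read as the result of a match between $G_a$ and $G_b$. A cover of size $k$ gives a small tree: play $k-1$ knockout matches among its sets, then read the winner's $y$-features to identify the only possible box. Conversely, fixing one feature excludes boxes from only one set. A large region of label $0$ therefore reveals a small cover.

**Illustrative Example.** Take $G_1=\{1,2\}$ and $G_2=\{2,3\}$. If $u_{12}=1$, then $A_3$ is excluded, and the features $y_{1e}$ distinguish $A_1$ from $A_2$. If $u_{12}=0$, then $A_1$ is excluded, and the features $y_{2e}$ distinguish $A_2$ from $A_3$.

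**Proposition 4.1.** *Suppose an attack has time $T$, where $T$ is efficiently computable. Given a set system and an integer $k\ge1$, let $L=2^{k+1}M(m+1)$. There is an algorithm running in time $\mathrm{poly}(L,T(L))$ that*

- *accepts with probability at least $1/12$ if $\mathrm{opt}\le k$;*
- *never accepts if $\mathrm{opt}>8\ln T(L)+4\ln M+22$.*

*The algorithm is deterministic if the attack is.*

To match Corollary 3.5, we need instances of size $2^{O(k)}$ that have a gap of almost $k$ and encode a formula with almost $k^2$ clauses. Both requirements are nearly extremal. On such instances the greedy algorithm has ratio $O(k)$, and exhaustive search takes time $2^{O(k^2)}$.

**Proposition 4.2.** *There is a constant $c>0$ with the following property. From a 3-CNF formula with $\nu$ clauses, $\nu$ sufficiently large, one can compute an integer $k$ with $\sqrt\nu\le k\le\sqrt\nu(\log\nu)^{O(1)}$ and a set system with $R,M\le2^{O(k)}$ such that*

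- *if the formula is satisfiable, then $\mathrm{opt}\le k$;*
- *otherwise, $\mathrm{opt}\ge ck^2/\ln^4k$, with $\mathrm{opt}=\infty$ if no cover exists.*

*The computation is deterministic and takes time $2^{O(k)}$.*

### 4.2 Results

**Result 1. A substantially faster attack would give a much faster algorithm for 3-SAT.**

**Theorem 4.3.** *Let $\alpha\in[0,1)$ be rational. If some attack has time $L^{O((\log L)^\alpha)}$, then 3-SAT on $\nu$ clauses can be solved in time*
$$2^{\,\nu^{(1+\alpha)/2}(\log\nu)^{O(1)}}.$$
*The resulting algorithm has one-sided error, and is deterministic if the attack is.*

In particular, a polynomial-time attack would solve 3-SAT in time $2^{\tilde O(\sqrt\nu)}$.

**Result 2. Algorithm 1 is almost optimal in time, and in competitive ratio among efficient attacks.**

**Corollary 4.4.** *On $L$-leaf trees, Algorithm 1 has time and competitive ratio $L^{O(\log L)}$. Under SH, for every $\alpha<1$, no attack has time $L^{O((\log L)^\alpha)}$, and no efficient attack has competitive ratio $L^{O((\log L)^\alpha)}$.*

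**Result 3. Polynomial time can be excluded without SH.**

**Corollary 4.5.** *If some deterministic attack has polynomial time, then $\mathrm{FPT}=\mathrm{W}[2]$.*

**Result 4. Partial certificates and white-box conversion are also hard.** TRA measures its anytime progress by the volume of the boxes it has certified. Even a small certified volume is hard to reach. The construction also applies to born-again trees (Vidal and Schiffer, 2020), where the ensemble is fully known.

**Corollary 4.6.** *The conclusion of Theorem 4.3 also follows if either of these tasks can be performed in time $L^{O((\log L)^\alpha)}$ with probability at least $2/3$:*

1. *On every target tree of Section 4.1, obtain* none *answers for boxes that together cover 1% of $\mathcal X$.*
2. *Given $L$ and a majority-vote forest with at most $L$ leaves in total that is equivalent to some tree with at most $L$ leaves, output an equivalent tree of any size.*

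## 5 Related Works

Tramèr et al. (2016) extract trees from APIs that identify the leaf reached by each query. Counterfactual attacks first relied on training surrogates (Aïvodji et al., 2020; Wang et al., 2022; Dissanayake and Dutta, 2024). Exact guarantees came with Khouna et al. (2025), whose setting we study, and with Otto et al. (2026) for linear models. To our knowledge, no earlier superpolynomial lower bound for trees in this setting applies to arbitrary attacks.

Learning theory has considered related oracles, including subcube identity queries (Chistikov and Voronenko, 2010) and contrastive examples (Mansouri et al., 2025). Bshouty (1995) learns Boolean decision trees in polynomial time from membership and equivalence queries. Under SH, Theorem 4.3 therefore implies that optimal counterfactuals cannot efficiently simulate his equivalence queries. Corollary 3.5 extends arguments of Ehrenfeucht and Haussler (1989) to unknown thresholds and several classes.

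Reductions from set cover to tree learning appear in Alekhnovich et al. (2008) and Koch et al. (2023). Sieling (2008) and Koch et al. (2024) prove inapproximability of tree size. These results restrict the form of the output, which Theorem 4.3 does not. Close in spirit are the ETH-based quasi-polynomial bounds for automating tree-like resolution (de Rezende, 2021) and for monotone dualization (Kobayashi et al., 2026). Our match features are inspired by the sink function of Chattopadhyay et al. (2020).

Guruswami and Ren (2026) and Lin and Zheng (2026) prove nearly logarithmic gaps for set cover parameterized by $k$. We need $k$ to be logarithmic in the instance size, a regime in which Koch et al. (2023) conjecture a tight bound. Proposition 4.2 uses blocks of square-root size, as in the birthday repetition of Aaronson et al. (2014). Lemma A.4 is a subsampling statement of the kind proved there and by Barak, Hardt, Holenstein and Steurer (2011). We prove it by the conditioning method of Barak, Raghavendra and Steurer (2011) and Raghavendra and Tan (2012).

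## 6 Conclusions and Discussion

Under SH, exact extraction of decision trees from counterfactuals takes time $L^{(\log L)^{1-o(1)}}$. The exponential cost of divide-and-conquer attacks is avoidable, but a quasi-polynomial cost remains, even with globally optimal explanations.

This worst-case result should not be read as a guarantee for deployed models. The hard trees are deep and reuse their split levels, and Proposition 3.6 shows that reuse is necessary. The lower bound also concerns exactness and certification. High fidelity on a given data distribution is already attainable for Boolean trees in polynomial time from samples and label queries (Bshouty, 1995).

Three questions remain: removing the $o(1)$, finding how the complexity grows with the number of nodes that share a level, and deciding whether the squared logarithm in Corollary 3.5 is needed for ensembles.

## Appendix A. Proofs

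### A.1 Proof of Proposition 3.4

Let $f_S(x)$ be the label of the top corner of the $S$-cell of $x$. Take a rank-$\rho$ tree for $f$. Replace each test $x_i\le\tau$ by $x_i\le\tau'$, where $\tau'\le\tau$ is largest with $(i,\tau')\in S$. If there is no such $\tau'$, replace the node by its branch $x_i>\tau$. This gives a tree for $f_S$ with levels in $S$ and rank at most $\rho$.

If TEST returns true, then $f$ is constant on $\mathcal E$. Any tree returned by the algorithm is therefore correct. If TEST returns false, then $f_S(x')=f(x')$ differs from the label of the top corner of $\mathcal E$, so $f_S$ is not constant on $\mathcal E$. Each restart adds an essential level that cuts an $S$-cell. This level is new, so there are at most $n$ restarts.

We claim that PEEL$(\mathcal E,r)$ does not fail if some tree with levels in $S$ and rank at most $r$ computes $f_S$ on $\mathcal E$. We use induction on $|\mathcal E|$. Suppose TEST returns false. After discarding root tests that do not cut $\mathcal E$, the tree has a root that cuts $\mathcal E$, with a child of rank at most $r-1$. Hence $r\ge1$ and, barring a restart, some call in the loop succeeds. Whichever side $\mathcal E'$ succeeds first, the same tree computes $f_S$ on $\mathcal E\setminus\mathcal E'$, so the remaining call does not fail. The claim follows, and the top-level budget never exceeds $\rho$.

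Let $C(r)$ be the largest number of tests made under a call with budget $r$, so that $C(0)=1$. Along the chain of calls with budget $r$, the number of levels cutting the box strictly decreases. The chain thus has at most $n+1$ calls, and makes at most $2(n+\dots+1)$ calls with budget $r-1$. Therefore
$$C(r)\le(n+1)\bigl(1+nC(r-1)\bigr),$$
and $C(r)\le(n+1)^{2r}$ by induction.

Splitting on all essential levels computes $f$, so $\rho\le n$. There are at most $n+\rho+1\le2(n+1)$ top-level calls, and each test makes at most two queries. This proves the query bound. The work per query is polynomial in $|S|$ and the bit length of a point, so the attack is efficient. ∎

### A.2 Proof of Corollary 3.5

For trees, use $n+1\le L$ and $\rho\le\log_2L$.

For a general nonconstant model, take $Q^f_{opt}$ answered queries that determine $f$. Collect the boxes answered *none*. For every other query, collect $x$, $x'$ and the at most $m$ neighbors of $x'$ towards $x$, each as a singleton box. Changing the label of a point outside this collection would leave all answers valid. The collection therefore covers $\mathcal X$ with $\kappa\le(m+2)Q^f_{opt}$ boxes, each of constant label. It remains to show that $\rho=O(\log^2\kappa)$.

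For a box $\mathcal E$, let $P(\mathcal E)$ count the pairs of differently labeled boxes of the cover that both meet $\mathcal E$. We prove by induction on $|\mathcal E|$ that $P(\mathcal E)<\exp(r/\log_2\kappa)$ implies that $f$ has rank at most $r$ on $\mathcal E$. We may assume that $f$ is not constant on $\mathcal E$, so $P(\mathcal E)\ge1$ and $r\ge1$.

Some box $B$ of the cover contains a uniformly random corner of $\mathcal E$ with probability at least $1/\kappa$. In each coordinate where $B\cap\mathcal E$ is shorter than $\mathcal E$, it contains exactly one of the two endpoints, and this halves the probability. Hence $B\cap\mathcal E$ is the intersection of at most $\log_2\kappa$ sides of levels cutting $\mathcal E$.

Every counted pair includes a box whose label differs from that of $B$. This box is disjoint from $B$, so it misses one of those sides. Thus some side $\mathcal E'$ satisfies
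$$P(\mathcal E')\le(1-1/\log_2\kappa)P(\mathcal E)<\exp\bigl((r-1)/\log_2\kappa\bigr).$$
By induction, the rank is at most $r-1$ on $\mathcal E'$ and at most $r$ on $\mathcal E\setminus\mathcal E'$. It is therefore at most $r$ on $\mathcal E$. Since $P(\mathcal X)<\kappa^2$, we obtain $\rho\le\lceil2\ln\kappa\log_2\kappa\rceil$. ∎

### A.3 Proof of Proposition 3.6

For an essential level $t$, let $v_t$ be the unique node of the target that uses it. The attack maintains a set $S$ of essential levels, initially empty, and a box $B_t$ for some of the levels $t=(i,\tau)\in S$. It preserves two invariants:

1. The $i$-th interval of $B_t$ is $\{\tau,\tau+1\}$. Its other faces lie at levels of $S$ or on the boundary of $\mathcal X$.
2. Every point of $B_t$ reaches $v_t$ in the target.

**Choosing a split.** Let $\mathcal T$ be a nonempty set of levels that have boxes. We claim that some $s\in S$ has both of the following properties:

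- it cuts no $B_t$ with $t\in\mathcal T\setminus\{s\}$;
- it belongs to $\mathcal T$, or each of its sides contains one of these boxes.

Let $v$ be the lowest common ancestor of the nodes $v_t$, $t\in\mathcal T$. If $v=v_t$ for some $t\in\mathcal T$, take $s=t$, which works by invariant 2.

Otherwise, let $(i,\theta)$ be the level of $v$. It cuts none of the boxes, and there are boxes on both of its sides. For each box $B_t$ on the side $x_i\le\theta$, set $a_t=\tau$ if $t=(i,\tau)$, and otherwise let $a_t$ be the upper end of its $i$-th interval. In both cases $(i,a_t)\in S$ and $a_t\le\theta$. Take $s=(i,\max_ta_t)$. Every box except possibly $B_s$ lies on the same side of $s$ as of $v$, which proves the claim.

Such an $s$ is found by scanning $S$. Split on it, pass each remaining box to its side, and recurse until no boxes remain. By induction, $j\ge1$ boxes produce at most $2j-1$ internal nodes. We obtain a tree $H$ with at most $2n+1$ leaves, in which each $B_t$ travels uncut to a node with level $t$.

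**One round.** Build $H$ and query each leaf. If all answers are *none*, output $H$ with the returned labels. Otherwise, some leaf contains adjacent points with different labels, separated by a level $t=(i,\tau)$. Apply the first case that holds:

- If $t\notin S$, add it to $S$.
- Query the $S$-cells of the two points. If either returns a counterfactual, add the revealed level to $S$.
- Both cells are constant. Let $W$ be the box of their points with $x_i\in\{\tau,\tau+1\}$. Replace $B_t$ by the smallest box containing $B_t\cup W$, or by $W$ if $B_t$ did not exist.

In the last case, each point of $W$ has a differently labeled neighbor across $t$. Only $v_t$ can separate the two, so both reach $v_t$. The points reaching a node form a box, so the invariants are preserved.

**Counting rounds.** The first two cases occur at most $n$ times in total. In the last case, $W$ lies in one leaf of $H$ although $t$ cuts it, so $W\not\subseteq B_t$. Thus $B_t$ is created, or one of its faces moves outwards past a level of $S$ that did not cut it before. This happens at most $n$ times for each $t$. There are therefore at most $n^2+n+1$ rounds, each with at most $2n+3$ queries and polynomial work. ∎

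### A.4 Proof of Proposition 4.1

**Key Idea.** We run the attack on $f$ and answer its queries ourselves. If a small cover exists, the attack must distinguish $f$ from its one-point modifications. Some query must then rule out many of them at once, and any such query proves that a small cover exists.

For a point $z$ with $f(z)=0$, let $f_z$ be $f$ with the label of $z$ changed to $1$.

**Lemma A.1.**

- (a) *Any two distinct boxes $A_e,A_{e'}$ fix at least two features to opposite values.*
- (b) *The fraction of points with label $1$ is at most $M2^{-M}\le1/2$.*
- (c) *For each feature and value, the elements $e$ whose box forbids that value all belong to a single set $G_a$.*
- (d) *If $\mathrm{opt}\le k$, then $f$ and every $f_z$ have trees with at most $L$ leaves.*

*Proof.* (a) If some $G_a$ contains both elements, use $y_{ae}$ and $y_{ae'}$. Otherwise choose $G_a\ni e$ and $G_b\ni e'$, and use $u_{ab}$ and $u_{ba}$.

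(b) Each of the $M$ boxes fixes at least $M$ features.

(c) Only elements of $G_a$ constrain $y_{ae}$. The value $u_{ab}=0$ is forbidden only by elements of $G_a$, and $u_{ab}=1$ only by elements of $G_b$.

(d) Renumber so that $G_1,\dots,G_j$ is a cover with $j\le k$. Start with champion $a=1$. For $b=2,\dots,j$, test $u_{ab}$, and replace $a$ by $b$ if the result is $0$.

Suppose the input lies in $A_e$. Whenever exactly one of two competing sets contains $e$, that set wins. Since some set of the cover contains $e$, the final champion does too. Now test $y_{a1},y_{a2},\dots$ until a $1$ is found, and output $0$ if there is none. The position of the first $1$ identifies the only box that can contain the input. Test the conditions of that box one at a time.

This tree has at most $2^{k-1}(M(m+1)+1)\le L/2$ leaves. Isolating $z$ adds at most $m\le L/2$ more. ∎

**The simulated oracle.** For each query $(\mathcal E,x,w)$, we define an answer and a set of *exposed* points. Ties are broken by a fixed rule.

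*Case 1: $f(x)=1$, with $x\in A_e$.* If $\mathcal E\subseteq A_e$, answer *none* and expose nothing. Otherwise, flip the cheapest feature that is fixed by $A_e$ and free in $\mathcal E$. The resulting point has label $0$ by Lemma A.1(a). It is optimal because every counterfactual must leave $A_e$. Only this point is exposed.

*Case 2: $f(x)=0$.* Let $C_e\ne\emptyset$ be the set of features on which $x$ violates the conditions of $A_e$. Let $\theta$ be the least weight $w(C_e)$ over those $C_e$ whose features are all free in $\mathcal E$. Answer by flipping a minimizing set. If there is no such set, put $\theta=\infty$ and answer *none*. The exposed points are the $z\in\mathcal E$ with $d_w(x,z)<\theta$, including $x$ itself.

These answers are globally optimal for $f$ and take polynomial time to compute. In both cases, **the answer is also globally optimal for $f_z$ unless $z$ is exposed**.

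Let $T=T(L)$ and $h=\lceil8\ln(12T)\rceil$. If $h>m$, then $\mathrm{opt}\le R\le h$, and the algorithm accepts at once. Assume from now on that $h\le m$.

For a query in Case 2, put $\omega_i=1$ on features fixed by $\mathcal E$, and $\omega_i=\min(1,w_i/\theta)$ on free features, with $w_i/\infty=0$. Then
$$
\sum_{i\in C_e}\omega_i\ge1\ \text{ for every }e,\qquad\quad
\sum_{i:z_i\ne x_i}\omega_i<1\ \text{ for every exposed }z.\tag{1}
$$
Let $K$ consist of $h$ features with the largest $\omega_i$, and let $\sigma=\sum_{i\notin K}\omega_i$. Call a query *revealing* if it falls in Case 2 and $\sigma\le4$. This can be checked in polynomial time.

**Lemma A.2.** *If a revealing query exists, then $\mathrm{opt}\le h+4\ln M+1$. Every other query exposes at most a fraction $\exp(-h/8)$ of $\mathcal X$.*

*Proof.* Take a revealing query. If $K$ does not already meet every $C_e$, draw $\lfloor4\ln M\rfloor+1$ features independently from outside $K$, with probabilities $\omega_i/\sigma$. By (1), each draw hits a given $C_e$ disjoint from $K$ with probability at least $1/4$. All draws miss it with probability less than $1/M$. Hence some set of at most $h+4\ln M+1$ features meets every $C_e$. Applying Lemma A.1(c) to each of these features $i$ and the value $x_i$ gives a cover of at most that size.

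A query in Case 1 exposes at most a fraction $2^{-m}\le\exp(-h/8)$. It remains to treat Case 2 with $\sigma>4$. For uniform $z$, the indicators $\xi_i$ of $z_i\ne x_i$ are independent fair bits.

- Suppose $\omega_i\ge4/h$ for all $i\in K$. By (1), exposure requires $\sum_{i\in K}\xi_i<h/4$. Hoeffding's inequality bounds its probability by $\exp(-h/8)$.
- Otherwise $\omega_i<4/h$ for all $i\notin K$, so $\sum_{i\notin K}\omega_i^2\le4\sigma/h$. Exposure requires $\sum_{i\notin K}\omega_i\xi_i<1<\sigma/4$, while this sum has mean $\sigma/2$. Hoeffding's inequality bounds the probability by
$$\exp\Bigl(-\frac{2(\sigma/4)^2}{4\sigma/h}\Bigr)=\exp(-\sigma h/32)\le\exp(-h/8).\qquad∎$$

**The algorithm.** Run the attack for $T$ steps against the simulated oracle, and accept if it makes a revealing query. By Lemma A.2, acceptance implies
$$\mathrm{opt}\le h+4\ln M+1\le8\ln T+4\ln M+22.$$

Now suppose $\mathrm{opt}\le k$, and fix $z$ with $f(z)=0$. Consider the oracle for $f_z$ that gives the simulated answer when $z$ is not exposed, and any optimal answer otherwise. Run the attack against both oracles with the same random bits. By Lemma A.1(d), each run succeeds with probability at least $2/3$. If the run on $f$ never exposes $z$, the two runs coincide and cannot both succeed. So the run on $f$ exposes $z$ with probability at least $1/3$.

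By Lemma A.1(b), the expected fraction of $\mathcal X$ exposed during this run is at least $1/6$. A run without revealing queries exposes at most a fraction $T\exp(-h/8)\le1/12$. A revealing query therefore occurs with probability at least $1/12$. ∎

### A.5 Proof of Proposition 4.2

**Key Idea.** We divide a constraint system into $k$ blocks, so that a cover selects a list of assignments for each block. The elements to be covered check that every few blocks have compatible assignments in their lists. For lists of length $\ell$, checks on $O(\log^2\ell)$ blocks suffice to produce a nearly satisfying assignment. Each check reads few bits of each assignment, which allows $\ell$ to be almost as large as $k$.

We use the quasi-linear PCP theorem in its bounded-degree form.

**Theorem A.3** (Dinur, 2007, building on Ben-Sasson and Sudan, 2008). *There are constants $\Delta$ and $\gamma\in(0,1)$, a finite alphabet $\Sigma$, and a polynomial-time reduction with the following property. It maps a 3-CNF formula with $\nu$ clauses to a simple graph of maximum degree $\Delta$ on $N\le\nu(\log\nu)^{O(1)}$ vertices, with a constraint on the two endpoint values of each edge. If the formula is satisfiable, some assignment in $\Sigma^N$ satisfies every edge. Otherwise, every assignment violates at least $\gamma N$ edges.*

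Loops and parallel edges in the usual formulation are removed by replacing each edge with a vertex that holds the values of its endpoints. By taking disjoint copies, we may also assume $N\ge\nu$.

**Lemma A.4.** *Let $\ell\ge2$ and $\eta\in(0,1)$, and put*
$$r=\lceil4\eta^{-2}\ln\ell\rceil,\qquad q=r+\lceil8\eta^{-2}r\ln\ell\rceil.$$
*Each index $i$ of a finite nonempty set $J$ has a nonempty list of at most $\ell$ labels. Some pairs of labels, belonging to distinct indices, are in conflict. Suppose every set of at most $q$ indices has a conflict-free choice of labels. Then some choice of labels for all of $J$ has at most $\eta|J|^2$ conflicts.*

*Proof.* Identify each list with a subset of $[\ell]$, and fix a conflict-free choice for every set of at most $q$ indices. Draw $X_1,\dots,X_q$ independently and uniformly from $J$. Let $Y_t$ be the label given to $X_t$ by the choice fixed for $\{X_1,\dots,X_q\}$. The variables $Z_t=(X_t,Y_t)$ are exchangeable, and no two of them conflict. Write $W_t=(Z_1,\dots,Z_t)$. Entropy $\mathrm H$ and mutual information $\mathrm I$ use natural logarithms.

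*Conditioning keeps the next index nearly uniform.* For $0\le t\le r$, independence of the indices gives
$$\sum_{j>t}\mathrm I(X_j;W_t)\le\mathrm I(X_{t+1},\dots,X_q;W_t)\le\mathrm H(Y_1,\dots,Y_t)\le t\ln\ell.$$
The terms on the left are equal by exchangeability, so
$$\mathrm I(X_{t+1};W_t)\le\frac{r\ln\ell}{q-r}\le\frac{\eta^2}8.\tag{2}$$

*Some conditioning makes the next two variables nearly independent.* Let $g_t=\mathrm H(Z_{t+1}\mid W_t)$. We have $g_0\le\ln|J|+\ln\ell$, and (2) gives
$$g_r\ge\ln|J|-\eta^2/8\ge\ln|J|-\ln\ell.$$
By exchangeability, $g_t-g_{t+1}=\mathrm I(Z_{t+1};Z_{t+2}\mid W_t)$. Hence some $t<r$ satisfies
$$\mathrm I(Z_{t+1};Z_{t+2}\mid W_t)\le\frac{2\ln\ell}r\le\frac{\eta^2}2.\tag{3}$$

*Rounding.* Given $W_t=w$, let $\pi_w$ be the joint law of $(Z_{t+1},Z_{t+2})$, and let $\mu_w$ be their common marginal. Define $\tilde\mu_w$ by drawing a uniform index, then drawing its label from $\mu_w$ conditioned on that index. For an index of $\mu_w$-probability zero, use any label in its list.

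Pinsker's and Jensen's inequalities, applied to (3) and (2), give
$$\mathbb E_w\,\mathrm{TV}(\pi_w,\mu_w\otimes\mu_w)\le\eta/2,\qquad\mathbb E_w\,\mathrm{TV}(\mu_w,\tilde\mu_w)\le\eta/4.$$
So some $w$ has $\mathrm{TV}(\pi_w,\tilde\mu_w\otimes\tilde\mu_w)\le\eta$. Conflicts have probability zero under $\pi_w$, and thus at most $\eta$ under $\tilde\mu_w\otimes\tilde\mu_w$. Label each index independently from its conditional law under $\tilde\mu_w$. The expected number of conflicts is at most $\eta|J|^2$. ∎

**Step 1: forming blocks.** Apply Theorem A.3, and put $p=\lceil\sqrt N\rceil$ and $k=(2\Delta^2+2)p$. We partition the vertices into blocks $V_1,\dots,V_k$, possibly empty, of at most $p$ vertices each. No edge will lie within a block, and at most one edge will join any two blocks. Such a partition is known as a harmonious coloring (McDiarmid and Luo, 1991).

Place the vertices one at a time. When placing $v$, avoid:

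- the full blocks, of which there are at most $p$;
- the blocks containing a vertex within distance two of $v$, at most $\Delta^2$;
- the blocks already joined by an edge to a block containing a neighbor of $v$, at most $\Delta^2p$.

Fewer than $k$ blocks are excluded. By the second rule, $v$ and its placed neighbors occupy distinct blocks. By the third, each new edge joins two blocks that were not joined before. The partition thus has the stated properties.

Since $k^2=O(N)$, we can fix a constant $\eta\in(0,1)$ with $3\eta k^2\le\gamma N$. Put $\ell=\lfloor k/\ln^4k\rfloor$, and take $q=O(\log^2k)$ from Lemma A.4.

**Step 2: the set system.** For $Q\subseteq[k]$ and $i\in Q$, let $V_i(Q)$ consist of the vertices of $V_i$ with a neighbor in a block of $Q$. By Step 1, $|V_i(Q)|\le|Q|$.

An *element* is a tuple $(Q,(P_i)_{i\in Q})$ such that:

- $1\le|Q|\le q$;
- each $P_i$ is a set of at most $\ell$ assignments to $V_i(Q)$;
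- no choice of one assignment from each $P_i$ satisfies all edges between blocks of $Q$.

There is one *set* $G_{i,a}$ for each $i\in[k]$ and each $a\in\Sigma^{V_i}$. It contains the element $(Q,(P_j)_{j\in Q})$ exactly when $i\in Q$ and the restriction of $a$ to $V_i(Q)$ is not in $P_i$.

We have $R\le k|\Sigma|^k$. The number of candidate tuples is at most
$$(k+1)^q\bigl(|\Sigma|^q+1\bigr)^{q\ell}=2^{O(q\log k+q^2\ell)}=2^{O(k)}.$$
Each is checked by trying at most $\ell^q=2^{O(\log^3k)}$ choices, so the construction takes time $2^{O(k)}$. Every tuple with $Q=\{i\}$ and $P_i=\emptyset$ is an element, so $M\ge k$.

**Step 3: completeness.** Let $(a_1,\dots,a_k)$ satisfy all edges. For each element, some $i\in Q$ has the restriction of $a_i$ outside $P_i$. Thus $G_{1,a_1},\dots,G_{k,a_k}$ is a cover.

**Step 4: soundness.** Suppose a cover has fewer than $\eta k\ell$ sets. Let $\Lambda_i$ be the list of assignments $a$ such that $G_{i,a}$ is in the cover. It is nonempty, because the element with $Q=\{i\}$ and $P_i=\emptyset$ is covered. Let $J=\{i:|\Lambda_i|\le\ell\}$. Fewer than $\eta k$ blocks lie outside $J$.

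Say that assignments to two blocks conflict if they violate an edge between those blocks. Every $Q\subseteq J$ with $1\le|Q|\le q$ has a conflict-free choice from its lists. Otherwise, restricting each $\Lambda_i$ to $V_i(Q)$ would give an element that lies in no set of the cover.

By Lemma A.4, the blocks of $J$ can be assigned so that at most $\eta k^2$ edges among them are violated. Assign the other blocks arbitrarily. Each meets at most $k$ edges, so at most $2\eta k^2<\gamma N$ edges are violated in total. The formula is therefore satisfiable.

An unsatisfiable formula consequently has $\mathrm{opt}\ge\eta k\ell\ge(\eta/2)k^2/\ln^4k$. ∎

### A.6 Proof of Theorem 4.3

Apply Proposition 4.2, and reject if some element lies in no set. In Proposition 4.1 we then have $L=2^{O(k)}$, and we may take $T(L)=2^{O(k^{1+\alpha})}$. For large $\nu$,
$$8\ln T(L)+4\ln M+22=O(k^{1+\alpha})<ck^2/\ln^4k.$$
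The algorithm of Proposition 4.1 therefore never accepts an unsatisfiable formula. It accepts a satisfiable one with probability at least $1/12$. This probability is $1$ for a deterministic attack, and otherwise a constant number of repetitions raises it to $2/3$. The total time is
$$2^{O(k^{1+\alpha})}\le2^{\nu^{(1+\alpha)/2}(\log\nu)^{O(1)}}.\qquad∎$$

### A.7 Proofs of Corollaries 4.4–4.6

*Corollary 4.4.* The upper bounds follow from Corollary 3.5. For the lower bounds, we may increase $\alpha$ to a rational number in $[0,1)$. Since $(1+\alpha)/2<1$, the conclusion of Theorem 4.3 contradicts SH. Finally, $Q^f_{opt}\le L$, so an efficient attack with ratio $L^{O((\log L)^\alpha)}$ would have time $L^{O((\log L)^\alpha)}$. ∎

*Corollary 4.5.* Lin et al. (2023) prove that, for every constant $g>1$, distinguishing $\mathrm{opt}\le k$ from $\mathrm{opt}>gk$ is W[2]-hard with parameter $k$. Given such an instance, take $t=\lceil\log_2(RM)/k\rceil$ disjoint copies. This multiplies $\mathrm{opt}$ by $t$.

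Apply Proposition 4.1 with $k'=tk$. Then $L=2^{O(k')}$, and the rejection threshold is at most $gk'$ for a constant $g$ that depends only on the attack. The gap problem for this $g$ is thus solved deterministically in time $2^{O(k')}=2^{O(k)}(RM)^{O(1)}$. ∎

*Corollary 4.6.* Use the set system of Proposition 4.2 and its target $f$.

For task 1, a *none* answer with label $0$ exposes its whole box. Boxes with label $1$ cover at most a fraction $M2^{-M}\le1/200$ of $\mathcal X$ for large $\nu$, since $M\ge k$. In the satisfiable case, the expected exposed fraction is therefore at least $1/300$. With $h=\lceil8\ln(600T)\rceil$, a revealing query occurs with probability at least $1/600$. The rest of the proof of Theorem 4.3 is unchanged.

For task 2, $f$ is the majority vote of $M$ trees that test the boxes $A_e$ and $M-1$ constant trees with label $1$. This forest has at most $L$ leaves. Run the conversion algorithm for $T$ steps. Accept if its output has a leaf whose box is nonempty, misses every $A_e$, and fixes at most $\log_2(2T)$ features.

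A correct output has at most $T$ leaves, so Lemma A.1(b) guarantees such a leaf. Conversely, by Lemma A.1(c), such a leaf implies $\mathrm{opt}\le\log_2(2T)=O(k^{1+\alpha})$. For large $\nu$, this is impossible when the formula is unsatisfiable. ∎

## Appendix B. Broader Impact Statement

The attacks of Section 3 improve the worst-case guarantees available to someone copying a proprietary model, and they need only locally optimal explanations. Providers who accept range constraints in counterfactual requests should regard trees with distinct thresholds as efficiently extractable. The lower bounds also affect auditors. Verifying through such an API that a deployed tree agrees everywhere with a disclosed list of rules requires ruling out the same one-point changes, and so faces the same computational obstacle.
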